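# The Loss of Convexity in Nearly Leontief Systems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $x=h(y)$ solve the $n$ equations $f_i(x,y)=0$, where $x\in R^n$, $y\in R^m$, and the $f_i$ are quasiconcave and $C^1$. Warburton and Ziemba [11, Theorem 3] showed that $h$ is convex if the Jacobian $J_xf$ is a $P$ matrix of Leontief type. That hypothesis prescribes the sign of every off-diagonal entry. They note that convexity can be lost without it, for instance when $J_xf$ only has a positive definite symmetric part. We ask how much convexity is lost when the signs are wrong by a small amount $\rho$.

Scale $y$ so that the gradients of the $h_i$ have length at most one. The loss is measured by the least Lipschitz constant of a convex function $w$ that makes every $h_i+w$ locally convex. Let $\Delta_n(\rho)$ be the worst loss when the Jacobian is within $\rho$ of the Leontief class in the row-sum sense defined below. We prove that, for $n\ge2$ and $0\le\rho<1$,

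$$
(n-1)\rho(1+\rho)^{n-2}\;\le\;\Delta_n(\rho)\;\le\;\frac{n\rho(1+\rho)^n}{(1-\rho)(1-\rho^2)^{n/2}}. \tag{1}
$$

At $\rho=0$ this is the convexity theorem of [11]. The two sides agree asymptotically, constant included, when $n\to\infty$ and $n\rho^2\to0$. In that range

$$
\Delta_n(\rho)\sim n\rho\,e^{n\rho}.
$$

Thus the theorem of [11] is stable under sign errors of size $o(1/n)$ and under no larger ones. Errors of any fixed size can cause a loss that is exponential in $n$.

The positive definite case has a different threshold. Let $\Delta_n^*(\rho)$ be the worst loss when $J_xf$ is within $\rho$ of the identity in the spectral norm. For $n\ge2$ and $0<\rho\le1/10$ we prove

$$
\tfrac1{24}\,n\rho\,e^{n\rho^2/50}\;\le\;\Delta_n^*(\rho)\;\le\;4\,n\rho\,e^{40n\rho^2}. \tag{2}
$$

The upper bounds do not depend on $m$ and are proved in Section 2. The lower bounds come from smooth concave systems with one parameter, constructed in Section 3.

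Other results on convex solutions, such as Planqué's criterion for convex inverses [7] and the curvature bounds of Vázquez, Lu and Nowicki [9], also impose sign conditions. Without them, the closest work is the theory of differences of convex (d.c.) functions begun by Alexandrov [1]. Veselý and Zajíček [10, Theorem 5.2] proved that in finite dimensions a bi-Lipschitz d.c. map has a locally d.c. inverse; see also the exposition in [12, Section 4.2]. That proof uses a finite cover obtained by compactness and states no constant. Duda [2] showed that the theorem fails in $\ell_1$. Kitagawa and McCann [3] gave an explicit d.c. solution for a single equation. We know of no earlier determination of the dependence on $n$, or on the distance from the Leontief class.

Inequalities between vectors or matrices are entrywise. We write $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ for the spectral norm.

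A *system* is a $C^1$ map $f:\Omega\to R^n$ with quasiconcave components, where $\Omega\subset R^n\times R^m$ is open and convex. We assume that

$$
S=\{y: f(x,y)=0\text{ for some }x\}
$$

is nonempty. Quasiconcavity is used only through the inequality

$$
J_xf(x^0,y^0)(x^1-x^0)+J_yf(x^0,y^0)(y^1-y^0)\ge0, \tag{3}
$$

which holds for any two zeros $(x^0,y^0)$ and $(x^1,y^1)$ of $f$.

Let $0\le\rho<1$. A square matrix $J$ is *$\rho$-Leontief* if there are matrices $V\ge0$ and $B\ge0$ such that

$$
VJ=I+B,\qquad B\mathbf 1\le\rho\mathbf 1. \tag{4}
$$

Both $V$ and $J$ are then nonsingular. We call $J$ *acyclic* if $B$ can be taken nilpotent. The $0$-Leontief matrices are those with a nonnegative inverse, so they include every $P$ matrix of Leontief type.

A $C^1$ solution $h:S\to R^n$ is *normalized* if $|\nabla h_i|\le1$ on $S$ for all $i$. Its *defect* is

$$
d(h)=\inf\{\operatorname{Lip}(w):\ w:R^m\to R\text{ is convex and every }h_i+w\text{ is locally convex on }S\}.
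$$

Local convexity is the appropriate notion because $S$ need not be convex. The defect vanishes exactly when every $h_i$ is locally convex.

Finally, $\Delta_n(\rho)$ is the supremum of $d(h)$ over all $m$ and all systems with normalized solution for which $J_xf$ is $\rho$-Leontief at every zero of $f$. The number $\Delta_n^*(\rho)$ is defined in the same way, with the condition $\|I-J_xf\|_2\le\rho$ at every zero.

## 2. Nearly Convex Inversion

The first lemma interprets (4). In an input-output model a negative input coefficient represents a by-product. It suffices that the by-products in each row amount to at most the fraction $\rho$ of the slack in that row. Write $A=A^+-A^-$ for the decomposition into positive and negative parts.

**Lemma 1.** *If $A^+\mathbf 1<\mathbf 1$ and $A^-\mathbf 1\le\rho(\mathbf 1-A^+\mathbf 1)$, then $I-A$ is $\rho$-Leontief. In particular, this holds if every absolute row sum of $A$ is at most $\rho$.*

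*Proof.* Take $V=(I-A^+)^{-1}\ge0$ and $B=VA^-$. Then $V(I-A)=I+B$, and $B\mathbf 1\le\rho V(I-A^+)\mathbf 1=\rho\mathbf 1$. For the last assertion, note that $\rho\mathbf 1-A^+\mathbf 1\le\rho(\mathbf 1-A^+\mathbf 1)$. ∎

Uniqueness is not affected by the sign errors. For $\rho=0$ the following argument is familiar from the theory of convex maps [5, Chapter 13].

**Lemma 2.** *Suppose that $J_xf$ is $\rho$-Leontief at every zero of the system $f$. Alternatively, suppose that $\|I-J_xf\|\le\rho<1/2$ at every zero, in a fixed $\ell_p$ operator norm. Then $S$ is open, the solution $h$ is unique, and $h$ is of class $C^1$.*

*Proof.* Let $f(x^0,y)=f(x^1,y)=0$ and $v=x^1-x^0$. Denote the Jacobians in $x$ at these points by $J^0$ and $J^1$. By (3), $J^0v\ge0\ge J^1v$.

In the first case (4) gives $-\rho\|v\|_\infty\le v_i\le\rho\|v\|_\infty$ for all $i$. In the second case $(I-J^0)v\le v\le(I-J^1)v$, so $v^-$ and $v^+$ each have norm at most $\rho\|v\|$. In both cases $v=0$. The remaining assertions follow from the implicit function theorem. ∎

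From now on write $J(y)=J_xf(h(y),y)$. Since $J_yf=-J(y)\,Jh(y)$ along the solution, (3) becomes

$$
J(y)\,[\,h(z)-h(y)-Jh(y)(z-y)\,]\ge0\qquad(y,z\in S). \tag{5}
$$

This is the inequality behind the proof in [11]. Define the open convex cone

$$
K(y)=\{\lambda\in R^n: J(y)^{-\top}\lambda>0\}.
$$

By (5), if $\lambda\in K(y)$, then $\lambda^\top h$ lies above its tangent plane at $y$ throughout $S$.

In the Leontief case all the cones $K(y)$ contain the positive orthant. In general they need not have a common point, and we construct $w$ by averaging over $\lambda$. The average takes the place of the finite cover in [10]. It is similar in spirit to the use of mean width by Manselli and Pucci [4] to bound the length of descent curves.

**Lemma 3.** *Let $f$ be as in Lemma 2, with $h$ normalized. Let $\alpha\ge0$, and let $\nu$ be a finite Borel measure on $R^n$ with $m_\nu=\int\|\lambda\|_1\,d\nu<\infty$. Suppose that for each $y\in S$ there is an open set $Q\subset K(y)$ with $\nu(Q)>0$ and*

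$$
e_i+\alpha\int_Q\lambda\,d\nu\in\overline{K(y)},\qquad i=1,\dots,n. \tag{6}
$$

*Then $d(h)\le\alpha m_\nu$.*

*Proof.* Let $\Lambda=\bigcup_{y\in S}K(y)$. For $\lambda\in\Lambda$ and $z\in R^m$ put

$$
\varphi_\lambda(z)=\sup\{\lambda^\top[h(y)+Jh(y)(z-y)]:\ y\in S,\ \lambda\in K(y)\}.
$$

By (5), $\varphi_\lambda\le\lambda^\top h$ on $S$, with equality at each $z$ for which $\lambda\in K(z)$. The affine functions in the supremum have gradients of length at most $\|\lambda\|_1$. Hence $\varphi_\lambda$ is finite, convex and $\|\lambda\|_1$-Lipschitz on $R^m$. Since the cones are open, $\varphi_\lambda(z)$ is lower semicontinuous in $\lambda$, and therefore measurable. Thus

$$
w(z)=\int_\Lambda[\varphi_\lambda(z)-\varphi_\lambda(0)]\,d\nu(\lambda)
$$

is convex and $m_\nu$-Lipschitz.

Fix $\alpha'>\alpha$, an index $i$, and $y\in S$. We have $\int_Q\lambda\,d\nu\in K(y)$, so (6) gives $e_i+\alpha'\int_Q\lambda\,d\nu\in K(y)$. Consequently there is a compact set $Q_0\subset Q$ with

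$$
\eta=e_i+\alpha'\int_{Q_0}\lambda\,d\nu\in K(y).
$$

By continuity of $J$, there is a ball $U\subset S$ about $y$ such that $Q_0\cup\{\eta\}\subset K(z)$ for all $z\in U$. On $U$ we then have $\varphi_\lambda=\lambda^\top h$ for every $\lambda\in Q_0$, so that

$$
h_i+\alpha'w=\eta^\top h+\alpha'\int_{\Lambda\setminus Q_0}[\varphi_\lambda-\varphi_\lambda(0)]\,d\nu+\text{constant}.
$$

The first term is convex on $U$, because it lies above each of its tangent planes there. The second term is also convex. Hence $d(h)\le\alpha'm_\nu$ for every $\alpha'>\alpha$. ∎

It remains to choose $\nu$. For row sums we use the exponential distribution.

**Theorem 1.** *Suppose that $J_xf$ is $\rho$-Leontief at every zero of the system $f$, and that $h$ is normalized. Then*

$$
d(h)\le\frac{n\rho(1+\rho)^n}{(1-\rho)(1-\rho^2)^{n/2}}.
$$

*If $J_xf$ is also acyclic at every zero, then $d(h)\le n\rho(1+\rho)^n/(1-\rho)$.*

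*Proof.* Let $\nu$ have density $\exp(-\sum\lambda_j)$ on the positive orthant, so that $m_\nu=n$. Fix $y$, write $VJ(y)=C=I+B$ as in (4), and take

$$
Q=\{C^\top\mu:\mu>0\}.
$$

This set lies in the positive orthant. It also lies in $K(y)$, because $J(y)^{-\top}C^\top\mu=V^\top\mu>0$.

Let $t_j\in[1,1+\rho]$ be the row sums of $C$. The substitution $\lambda=C^\top\mu$ gives $\sum\lambda_j=\sum t_j\mu_j$. Hence

$$
\int_Q\lambda\,d\nu=C^\top\bar\mu,\qquad
\bar\mu_j=\frac{\det C}{t_j\prod_k t_k}\ge\frac{\det C}{(1+\rho)^{n+1}}.
$$

Since $0\le\operatorname{tr}B^k\le n\rho^k$, we obtain an estimate of Ostrowski's type [6]:

$$
\log\det C=\sum_{k\ge1}\frac{(-1)^{k+1}}k\operatorname{tr}B^k
\ge-n\sum_{k\ge1}\frac{\rho^{2k}}{2k}=\frac n2\log(1-\rho^2).
$$

Moreover $C^{-1}\ge-(B+B^3+\cdots)$. Thus $e_i=C^\top v$ for a vector $v$ whose entries are at least $-\rho/(1-\rho^2)$. It follows that $v+\alpha\bar\mu\ge0$, and hence that (6) holds, with

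$$
\alpha=\frac{\rho}{1-\rho^2}\cdot\frac{(1+\rho)^{n+1}}{(1-\rho^2)^{n/2}}.
$$

Lemma 3 gives the first bound. In the acyclic case $\det C=1$, and the factor $(1-\rho^2)^{n/2}$ may be omitted. ∎

For the spectral norm we use a density that vanishes on the boundary of the orthant. This replaces $n\rho$ by $n\rho^2$ in the exponent.

**Theorem 2.** *Suppose that $\|I-J_xf\|_2\le\rho\le1/10$ at every zero of the system $f$, and that $h$ is normalized. Then $d(h)\le4n\rho\,e^{40n\rho^2}$.*

*Proof.* Let $\nu$ have density $\prod_j\lambda_je^{-\lambda_j^2/2}$ on the positive orthant, so that $m_\nu=n\sqrt{\pi/2}$. Fix $y$ and put $E=J(y)^{-\top}-I$. Then $\|E\|_2\le10\rho/9\le1/9$.

Let $F$ be twice the off-diagonal part of $E$. Then $\|F\|_2\le\theta$, where $\theta=40\rho/9$, and $\theta^2\le20\rho^2<1/4$. Take

$$
Q=\{\lambda:\lambda_j>|(F\lambda)_j|\text{ for all }j\}.
$$

For $\lambda\in Q$,

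$$
(J(y)^{-\top}\lambda)_j=(1+E_{jj})\lambda_j+\tfrac12(F\lambda)_j\ge\lambda_j/3. \tag{7}
$$

In particular $Q\subset K(y)$.

On $Q$ introduce the variables $\xi_j=(\lambda_j^2-(F\lambda)_j^2)^{1/2}$. They map $Q$ bijectively onto the open positive orthant. Indeed, for fixed $\xi>0$, the map $\lambda\mapsto\big((\xi_j^2+(F\lambda)_j^2)^{1/2}\big)_j$ is a contraction, and its fixed point lies in $Q$.

Let $D$ be the diagonal matrix with entries $(F\lambda)_j/\lambda_j\in(-1,1)$. Then $I-DF$ is nonsingular. Since $F$ has zero diagonal, each row of $I-DF$ has length at most $(1+\theta^2)^{1/2}$. Differentiation and Hadamard's inequality give

$$
\Big(\prod\xi_j\Big)d\xi=|\det(I-DF)|\Big(\prod\lambda_j\Big)d\lambda
\le(1+\theta^2)^{n/2}\Big(\prod\lambda_j\Big)d\lambda.
$$

Also $\lambda_j\ge\xi_j$ and $|\lambda|^2\le|\xi|^2/(1-\theta^2)$. Therefore

$$
\begin{aligned}
\int_Q\lambda_j\,d\nu
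&\ge(1+\theta^2)^{-n/2}\int_{\xi>0}\xi_j\Big(\prod_k\xi_k\Big)e^{-|\xi|^2/(2(1-\theta^2))}\,d\xi\\
&=(1+\theta^2)^{-n/2}(1-\theta^2)^{n+1/2}\sqrt{\pi/2}
\;\ge\;\frac{\sqrt3}2\sqrt{\pi/2}\;e^{-2n\theta^2}.
\end{aligned}
$$

Choose $\alpha=4\rho e^{40n\rho^2}/\sqrt{\pi/2}$. By (7), every entry of $\alpha J(y)^{-\top}\int_Q\lambda\,d\nu$ is at least $2\rho/\sqrt3$. Every entry of $J(y)^{-\top}e_i$ is at least $-10\rho/9$. Since $2/\sqrt3>10/9$, condition (6) holds, and Lemma 3 applies. ∎

## 3. Examples

We now construct systems that nearly attain these bounds. They are smooth and concave, and their Jacobians in $x$ are $P$ matrices everywhere. They therefore meet every hypothesis of [11, Theorem 3] except the sign condition.

**Theorem 3.** *Let $n\ge2$ and $0<\rho<1$. In each of the following cases there is a concave $C^\infty$ map $f:R^n\times R\to R^n$ whose solution $h$ is defined on all of $R$, is normalized, and has $d(h)>\gamma$. Its Jacobian is $J_xf=I+B$, where $B\ge0$ has zero diagonal.*

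(a) *The number $\gamma$ is less than $(n-1)\rho(1+\rho)^{n-2}$. Here $B\mathbf 1\le\rho\mathbf 1$ everywhere, and $B$ is nilpotent at every zero of $f$.*

(b) *The number $\gamma$ is less than $\frac1{24}n\rho\,e^{n\rho^2/50}$. Here $B$ is strictly lower triangular and $\|B\|_2\le\rho$ everywhere.*

Two lemmas are needed. The first produces a cascade in which each new equation reflects the corners made by earlier ones. Repeated folding is a known source of exponentially many oscillations [8]. Here we must keep track of the sizes of the corners while every equation remains concave. The second lemma lets many different variables start the cascade in turn, which supplies the factor $n$ in (1) and (2).

Fix integers $p\ge2$ and $s\ge1$, and numbers $b_2,\dots,b_p\in(0,\rho]$. For $2\le k\le p$ define

$$
W(k)=\{j:\max(1,k-s)\le j<k\},\qquad a_1=2,\qquad a_k=b_k\sum_{j\in W(k)}a_j. \tag{8}
$$

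Piecewise linear functions below have finitely many pieces.

**Lemma 4.** *There are constants $c_2,\dots,c_p>0$ such that, for the functions*

$$
u_1(t)=|t|,\qquad u_k(t)=\max\Big\{0,\ \max_{j\in W(k)}\,[c_k-b_ku_j(t)]\Big\}, \tag{9}
$$

*the downward jumps of $u_p'$ total at least $a_p$. The constants $c_k$ and all breakpoints can be taken arbitrarily close to $0$.*

*Proof.* For a nonnegative piecewise linear function $u$, let $\sigma(u)$ be the sum of the jumps of $u'$ at zeros of $u$. Equivalently, $\sigma(u)$ is the sum of the absolute slopes of the pieces that have a zero at an endpoint.

We show by induction that $\sigma(u_k)=a_k$, and that $u_k$ has no common zero with any $u_j$, $j\in W(k)$. To begin, $\sigma(u_1)=2$.

If $j<j'$ both belong to $W(k)$, then $j\in W(j')$. The functions $u_j$, $j\in W(k)$, therefore have disjoint zero sets. Their minimum $M$ agrees with $u_j$ near each zero of $u_j$, so

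$$
\sigma(M)=\sum_{j\in W(k)}a_j.
$$

Choose $\delta>0$ below every positive value that $M$ takes at a breakpoint, and set $c_k=b_k\delta$. Then $u_k=b_k(\delta-M)^+$.

A piece of $M$ meets the level $\delta$ exactly when it is nonconstant and has a zero at an endpoint. This includes the unbounded pieces, since $M\ge0$. At each such crossing $u_k$ vanishes, and $u_k'$ jumps by $b_k$ times the absolute slope of the piece. There are no other jumps at zeros of $u_k$. Hence $\sigma(u_k)=b_k\sigma(M)=a_k$.

Near the zeros of $M$ we have $u_k=c_k-b_kM>0$. This completes the induction. It also shows that the downward jumps of $u_k'$ at those zeros total $a_k$.

For the last assertion, replace $u_k(t)$ by $\varepsilon u_k(t/\varepsilon)$ and $c_k$ by $\varepsilon c_k$. ∎

**Lemma 5.** *Let $1\le q<n$. For $r=1,\dots,q$, let $\omega_r:\{1,\dots,p\}\to\{1,\dots,n\}$ be injective, with $\omega_r(1)=r$ and $\omega_r(p)=n$. For every $\gamma<qa_p/2$ there is a concave $C^\infty$ map $f:R^n\times R\to R^n$ with normalized solution $h$ on $R$ and $d(h)>\gamma$. Its Jacobian is $J_xf=I+B$, where $B\ge0$ has the following properties.*

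(i) *At every point, $B_{il}=0$ unless $i=\omega_r(k)$ and $l=\omega_r(j)$ for some $r$, some $k\ge2$, and some $j\in W(k)$. The sum of row $i$ is at most the largest $b_k$ that occurs in this way for that row.*

(ii) *At each zero of $f$, a single value of $r$ accounts for all nonzero entries of $B$.*

*Proof.* We first build a piecewise linear system and then smooth it.

Let $N$ be a large integer and $T=qN$. For $\tau=1,\dots,T$, let $r(\tau)\in\{1,\dots,q\}$ be congruent to $\tau$ modulo $q$. Define convex functions

$$
g_i(y)=\frac1{2T}\sum_{\tau=1}^T\Big(|y-\tau-\tfrac14|+|y-\tau+\tfrac14|\Big)+\sum_{\tau:\,r(\tau)=i}|y-\tau|,\qquad i=1,\dots,n.
$$

There are affine functions $\ell_{i\tau}$, with slopes at most $N+1$ in absolute value, such that

$$
g_i(y)-\ell_{i\tau}(y)=\frac1T\big(|y-\tau|-\tfrac14\big)^++
\begin{cases}|y-\tau|,&i=r(\tau),\\0,&i\ne r(\tau),\end{cases} \tag{10}
$$

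for $|y-\tau|\le3/4$. Equality also holds on the ray $y\le1$ when $\tau=1$, and on the ray $y\ge T$ when $\tau=T$. By convexity, the left side is at least the right side for all $y$.

Apply Lemma 4 with all $c_k<1/(8T)$ and all breakpoints in $(-1/4,1/4)$. Let $G_i(x,y)$ be the maximum of $g_i(y)$ and all the affine functions

$$
\ell_{i\tau}(y)+c_k-b_k[x_l-\ell_{l\tau}(y)],\qquad
i=\omega_{r(\tau)}(k),\quad l=\omega_{r(\tau)}(j),\quad j\in W(k). \tag{11}
$$

Each $G_i$ is convex, and $G$ is a $\rho$-contraction in $x$ for the maximum norm. Thus $x=G(x,y)$ has a unique solution $h^0(y)$, and $h^0(y)\ge g(y)$.

The functions (11) act only near their own value of $\tau$. Suppose that

$$
x\ge g(y)-\frac1{8T}\mathbf 1\qquad\text{and}\qquad|y-\tau|\ge\frac38. \tag{12}
$$

Then $g_l(y)-\ell_{l\tau}(y)\ge1/(8T)$ for every $l$, so the bracket in (11) is nonnegative. Hence (11) is at most $\ell_{i\tau}(y)+c_k$, which is strictly less than $g_i(y)$.

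It follows from this and (10) that, on $|y-\tau|\le1/4$, the functions $h_i^0-\ell_{i\tau}$ with $i=\omega_{r(\tau)}(k)$ satisfy the recursion (9) in $t=y-\tau$. In particular,

$$
h_n^0(y)=\ell_{n\tau}(y)+u_p(y-\tau)\qquad(|y-\tau|\le1/4).
$$

The downward jumps of $(h_n^0)'$ therefore total at least $Ta_p$. If $w$ and $h_n^0+w$ are both convex, then $w'$ must increase by at least this amount. Consequently

$$
\operatorname{Lip}(w)\ge Ta_p/2. \tag{13}
$$

Now let $G^\varepsilon$ be the convolution of $G$ with a smooth symmetric probability density supported in the ball of radius $\varepsilon$. Put $f^\varepsilon=x-G^\varepsilon$. This map is smooth and concave.

The gradient of $G_i^\varepsilon$ at a point is an average of the gradients of the affine pieces that attain the maximum within distance $\varepsilon$ of that point. This proves (i). It also shows that $G^\varepsilon$ is a $\rho$-contraction in $x$. Its fixed point $h^\varepsilon(y)$ is smooth and tends uniformly to $h^0(y)$ as $\varepsilon\to0$. Jensen's inequality gives $G^\varepsilon\ge G$, so $h^\varepsilon\ge g$.

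Given $y$, choose $\tau\in\{1,\dots,T\}$ nearest to $y$. If $\varepsilon$ is small, independently of $y$, then every point within $\varepsilon$ of $(h^\varepsilon(y),y)$ satisfies (12) for every index other than $\tau$. Only the $g_i$ and the functions (11) with this $\tau$ can contribute to the gradient. This proves (ii).

Put $v_i=(h_i^\varepsilon-\ell_{i\tau})'(y)$. Differentiating $h^\varepsilon=G^\varepsilon(h^\varepsilon,y)$ gives

$$
v=\zeta-Bv.
$$

Here $\zeta_i$ is an average of $0$ and nearby slopes of $g_i-\ell_{i\tau}$. By (10), $|\zeta_i|\le2$. Hence $\|v\|_\infty\le2/(1-\rho)$, and

$$
|(h_i^\varepsilon)'|\le L,\qquad L=N+1+\frac2{1-\rho}.
$$

Next, $\liminf_{\varepsilon\to0}d(h^\varepsilon)\ge Ta_p/2$. Otherwise, along a sequence $\varepsilon\to0$, there would be convex functions $w^\varepsilon$ with $w^\varepsilon(0)=0$, with $h_n^\varepsilon+w^\varepsilon$ convex, and with a common Lipschitz constant below $Ta_p/2$. A subsequence would converge locally uniformly to a function contradicting (13).

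Finally take $f(x,y)=f^\varepsilon(x,y/L)$. Its solution is normalized and has defect $d(h^\varepsilon)/L$. Since $Ta_p/(2L)\to qa_p/2$ as $N\to\infty$, the lemma follows by choosing $N$ large and then $\varepsilon$ small. ∎

*Proof of Theorem 3.* For (a), take $q=n-1$, $p=s=n$, all $b_k=\rho$, and any admissible maps $\omega_r$. By (8),

$$
a_1+\cdots+a_k=2(1+\rho)^{k-1},\qquad a_n=2\rho(1+\rho)^{n-2}.
$$

Lemma 5 gives the required defect, and (i) gives the row sums. By (ii), at each zero of $f$ the matrix $B$ is strictly triangular in one of the orders $\omega_r$, and so is nilpotent.

For (b), first take $q=n-1$, $p=2$, $s=1$ and $b_2=\rho$. Only the last row of $B$ can be nonzero, so $\|B\|_2\le\rho$. This gives every

$$
\gamma<(n-1)\rho. \tag{14}
$$

To obtain exponential growth, put

$$
q=\lfloor n/2\rfloor,\quad p=n-q+1,\quad s=\lceil16/\rho^2\rceil,\quad
b=\frac{\rho}{2\sqrt s},\quad\beta=\Big\lfloor\frac{p-2}s\Big\rfloor,
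$$

and suppose that $\beta\ge1$. Let $\omega_r(k)=q+k-1$ for $k\ge2$. Take $b_k=b$ for $k<p$, and $b_p=\rho/2$. Then $B$ is strictly lower triangular.

Its last row has length at most $\rho/2$. The remaining rows have sums at most $b$, and they place at most $s$ nonzero entries in any column. Their column sums are thus at most $bs$, and their spectral norm is at most $(b\cdot bs)^{1/2}=\rho/2$. Hence $\|B\|_2\le\rho$ everywhere.

For $2\le k\le s+1$ we have $1\in W(k)$, so $a_k\ge2b$. For larger $k$, the set $W(k)$ has $s$ elements, all at least $2$. Since $bs\ge2$, induction gives

$$
a_k\ge2b\cdot2^{\lfloor(k-2)/s\rfloor}\qquad(2\le k<p).
$$

Therefore

$$
a_p\ge\frac\rho2\cdot s\cdot2b\cdot2^{\beta-1}\ge\rho\,2^\beta.
$$

Lemma 5 now gives every $\gamma<q\rho2^{\beta-1}$. When $\beta=0$, the same conclusion follows from (14).

Finally $q\ge n/3$ and $s\le17/\rho^2$, so that $\beta\ge n/(2s)-2\ge n\rho^2/34-2$. Thus

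$$
q\rho2^{\beta-1}\ge\frac{n\rho}{24}\,2^{n\rho^2/34}\ge\frac{n\rho}{24}\,e^{n\rho^2/50}.\qquad∎
$$

Theorems 1, 2 and 3 together prove (1) and (2). They have the following consequences.

**Corollary.** *Let $n\to\infty$, with $\rho=\rho_n\in(0,1)$.*

(a) *If $n\rho^2\to0$, then $\Delta_n(\rho)\sim n\rho\,e^{n\rho}$.*

(b) *$\Delta_n(\rho)\to0$ if and only if $n\rho\to0$.*

(c) *$\Delta_n(\rho)$ is bounded by a power of $n$ for large $n$ if and only if $\rho=O(n^{-1}\log n)$.*

(d) *For fixed $\rho$, the worst defect among systems that are $\rho$-Leontief and acyclic at every zero, with normalized solution, has exact order $n(1+\rho)^n$.*

*Proof.* The ratio of the two bounds in (1) is

$$
\frac n{n-1}\cdot\frac{(1+\rho)^2}{(1-\rho)(1-\rho^2)^{n/2}}.
$$

If $n\rho^2\to0$, this tends to one and $(1+\rho)^{n-2}\sim e^{n\rho}$, which proves (a). The sufficiency in (b) and (c) follows from (a), and the necessity from the lower bound in (1). Part (d) combines the second bound of Theorem 1 with Theorem 3(a). ∎

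## 4. Remarks

The exponential loss comes from the accumulation of many small corners, and it does not appear in the gradient inequality. If $S$ is convex and $h$ is normalized, each entry of the bracket in (5) is at most $2|z-y|$ in absolute value. Multiplying (5) by the matrix $V$ of (4) gives

$$
h_i(z)\ge h_i(y)+\nabla h_i(y)^\top(z-y)-2\rho|z-y|,
$$

independently of $n$. The examples of Section 3 satisfy this inequality, although any decomposition of $h_n$ as a difference of convex functions needs exponentially large slopes when $\rho$ is fixed.

Leontief matrices may be normalized by rows or by columns, and for exact convexity the choice is immaterial. For stability it matters. Suppose that the absolute *column* sums of $I-J_xf$ are at most $\rho<1/2$ at every zero. Then

$$
J(y)^{-\top}\mathbf 1\ge\frac{1-2\rho}{1-\rho}\mathbf 1,\qquad
J(y)^{-\top}e_i\ge-\frac{\rho}{1-\rho}\mathbf 1.
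$$

Lemma 3, with $\nu$ the unit mass at $\mathbf 1$ and $Q=K(y)$, gives $d(h)\le n\rho/(1-2\rho)$ for normalized $h$. For small $\rho$, the exponential factor is therefore absent for column sums, is $e^{\Theta(n\rho^2)}$ for the spectral norm, and is $e^{\Theta(n\rho)}$ for row sums.

Two gaps remain. For fixed $\rho$ and Jacobians that are not acyclic, (1) places the base of the exponential growth between $1+\rho$ and $(1+\rho)(1-\rho^2)^{-1/2}$. These agree to first order in $\rho$, but we have not determined the exact base. The constants $1/50$ and $40$ in (2) have not been optimized.
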